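# Sharp Exploration Times for Certainty-Constrained Safety Filters with Neural Network Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The safety filter UPSi confines an agent to the *certain set* of its learned dynamics model. The data that should enlarge this set must therefore come from inside it. We ask how long the enlargement takes, and answer the question for last-layer Bayesian ensembles with $m$ Gaussian-initialized tanh neurons. Certainty spreads from the data at unit speed in a *hyperbolic* metric, with time measured as $\log\log T/\sqrt{2\log m}$ for $T$ samples. If the tube overestimates the process noise by a margin $r>0$, leaving an initial ball of radius $\ell$ takes $\exp\exp(\kappa\sqrt{2\log m})$ samples. Here $\kappa\to\operatorname{arsinh}(\ell+r)-\operatorname{arsinh}\ell$ as first the width grows and then the certainty threshold tightens. Without a margin, the number of samples is bounded in $m$. At infinite width, a log-log integral of the initialization density decides whether exploration can stall forever. For Gaussian initialization it can, at every depth.

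## 1 Introduction

A learned dynamics model should only be trusted where its epistemic uncertainty is small. Frauenknecht et al. (2026) build this principle into a predictive safety filter, UPSi, by requiring the entire predicted tube to lie in the certain set of a neural ensemble. They assume that this set does not shrink as data accumulate. The filter, however, also decides where data can be collected. If its tube is conservative, the system never reaches the boundary of the certain set, and any further growth requires extrapolation across a gap.

We ask how many samples such a filter needs to get beyond its initial region. Existing theory gives conflicting hints. Finite tanh networks are analytic, so local data eventually determine them everywhere. Their infinite-width limit need not be analytic. We determine the transition between these cases:

- We prove matching bounds on how far epistemic variance collapses away from the data, in every input dimension (Theorem 1).
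- We derive the exploration time of the filter, including the constant in its second exponent. For strict thresholds it exceeds every power of the width (Theorem 2).
- We characterize the radially decreasing initializations for which an infinitely wide ensemble can stall (Theorem 3).

## 2 Background

### 2.1 Certainty-Constrained Safety Filtering

Write $x=(s,a)\in\mathbb R^d$ for a state-action pair, with $s\in\mathbb R^{n_{\mathcal S}}$. Given aleatoric and epistemic covariances $\bar\Sigma$ and $\hat\Sigma$, UPSi calls $x$ certain if
$$n_{\mathcal S}^{-1}\operatorname{tr}\big(\bar\Sigma(\bar\Sigma+\hat\Sigma)^{-1}\big)\ge\xi .$$
It accepts a plan only if every state in the tube before the terminal step, paired with its feedback action, is certain and satisfies the constraints.

### 2.2 Dynamics Modeling

A neuron is $\phi_\theta(x)=\tanh(w\cdot x+b)$ with $\theta=(w,b)\in\mathbb R^{d+1}$. We draw $\theta_1,\dots,\theta_m$ independently from a law $P$, write $P_m$ for their empirical measure, and set $P_\infty=P$. Each coordinate of the dynamics is modeled as $m^{-1/2}\sum_i\beta_i\phi_{\theta_i}$, with a standard Gaussian prior on $\beta$ and a Gaussian likelihood of variance $\sigma^2$. An infinite ensemble of posterior samples then has $\bar\Sigma=\sigma^2I$ and $\hat\Sigma=v_{\mathcal D}I$. Here $v_{\mathcal D}$ is the posterior variance given the finite multiset of inputs $\mathcal D$.

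A *network* is a function $f=\int\alpha(\theta)\phi_\theta\,dP_m$, taken together with its coefficient $\alpha$. We put $\|f\|=\|\alpha\|_{L^2(P_m)}$, so that $|f|\le\|f\|$. The standard variational formula for the posterior variance is
$$v_{\mathcal D}(y)=\sup\Big\{f(y)^2:\ \|f\|^2+\sigma^{-2}\sum_{x\in\mathcal D}f(x)^2\le1\Big\}.\tag{1}$$
We call the networks in (1) *plausible*. A point is certain exactly when $v_{\mathcal D}\le\eta:=\sigma^2(1-\xi)/\xi$. Adding data never increases $v_{\mathcal D}$.

### 2.3 Hyperbolic Geometry

Let $\langle x\rangle=(1+|x|^2)^{1/2}$. Lifting $x$ to the hyperboloid point $(\langle x\rangle,x)$ equips $\mathbb R^d$ with the hyperbolic distance $\rho$, given by
$$\cosh\rho(x,y)=\langle x\rangle\langle y\rangle-x\cdot y .$$
It is at most the Euclidean distance, and comparable to it on compact sets. Its balls are denoted $B_\rho$. Its geodesics, always taken at unit speed, are
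$$x(t)=x\cosh t+\dot x\sinh t,\qquad \dot x^\top(I+xx^\top)^{-1}\dot x=1.\tag{2}$$

## 3 Related Work

Guarantees for safe exploration with Gaussian processes (Sui et al., 2015; Prajapat et al., 2025) rely on visiting inputs that are safe but still uncertain. A certainty constraint forbids such visits. Eisele et al. (2026) observe growing certain sets empirically. Yang et al. (2026) show that safe expansion requires inference outside the explored zone, and study its equilibria for Lipschitz models. None of these works gives a growth rate for neural models.

Whether posterior variance stays positive away from the data is the no-empty-ball question of Vazquez and Bect (2010). Karvonen and Oates (2026) show that it vanishes for analytic stationary kernels and persists for Matérn and Gevrey kernels. Our kernels are random and nonstationary, and they cross this divide as $m\to\infty$. For $m$ random Fourier features in one dimension, Wei et al. (2026) bound the amplification of error from above by a factor exponential in $m$. For tanh features we obtain the exact scale, $\exp\exp\Theta(\sqrt{\log m})$, together with its constant.

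Our upper bounds use the classical two-constants principle, which Demanet and Townsend (2019) and Trefethen (2020) quantify for extrapolation. In particular, Trefethen shows that digits are lost exponentially along a strip. The lower bounds use the Radon representation of shallow networks (Carroll and Dickinson, 1989; Ito, 1991) and norming sets (Jetter et al., 1999). The integral in Theorem 3 is the one in Levinson's log-log theorem, and the divergent case follows Beurling's approach to quasi-analyticity through analytic approximation (Koosis, 1988, Ch. VII). To our knowledge, the hyperbolic representation in Lemma 8 and the construction in Lemma 10 are new.

## 4 Problem Setting

**Assumption 1 (Constraint sets).** The action set $\mathbb A$ is compact and convex, with $0$ in its interior. With $\mathbb X_R=\{|s|\le R\}\times\mathbb A$, the constraint set is $\mathbb X_L$. The initial controller and all episode starts stay in $\mathbb X_\ell$. The margin $r\ge0$ satisfies $0<\ell<L-r$.

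The certain set is $\mathbb C(\mathcal D)=\{x\in\mathbb X_L:v_{\mathcal D}(x)\le\eta\}$.

**Definition 1 (Admissible exploration).** A pair $(s,a)$ is *admissible* given $\mathcal D$ if it lies in $\mathbb X_\ell$, or if both of the following hold:

- $(s,a)\in\mathbb C(\mathcal D)$;
- every $s'$ with $|s'-s|\le r$ has an action $a'$ with $(s',a')\in\mathbb C(\mathcal D)$.

A sequence is admissible if each term is admissible given its predecessors.

UPSi with horizon at least two generates admissible data for as long as its optimization problem is feasible. To see this, let the process noise have norm at most $r_0$. Let the predicted mean err by at most $r_2$ on the certain set; UPSi's unbiasedness assumption gives $r_2=0$. The first tube section is a ball of some radius $r_1$ around the predicted mean. It therefore contains the ball of radius $r=r_1-r_0-r_2$ around the realized next state, and each of its states has a certain action. Thus $r$ measures the conservatism of the tube.

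We study two quantities:

(i) $T_{\rm exit}$, the least length of an admissible sequence that leaves $\mathbb X_\ell$;

(ii) $T_{\rm cover}$, the least length of an admissible sequence after which $\mathbb C=\mathbb X_L$.

They satisfy $T_{\rm exit}\le T_{\rm cover}+1$. Lower bounds on them apply to every policy and every system as above. Upper bounds count samples and presume that admissible pairs can be visited.

## 5 Growth of the Certain Set

Section 5.1 locates the region where the variance collapses, Section 5.2 derives the exploration time, and Section 5.3 treats infinite width. In the first two sections,
$$P=\mathcal N(0,I_{d+1}),\qquad \Lambda=\sqrt{2\log m}.$$
"With high probability" refers to the hidden layer, as $m\to\infty$ with all other parameters fixed.

### 5.1 Epistemic Variance Away from the Data

For $0<h<1$, we say that $\mathcal D$ *$h$-covers* a set if each point of the set has at least $h^{-2}$ data points within Euclidean distance $h$. A bounded set can be $h$-covered by $O(h^{-d-2})$ of its own points, counted with repetition.

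**Theorem 1 (Hyperbolic front).** *Let $\mathbb X\subset\mathbb R^d$ be compact and $\delta>0$. There are $c,C>0$, independent of $m$, such that with high probability the following hold simultaneously for all $\mathcal D\subset\mathbb X$ and $y\in\mathbb X$.*

*(a) The variance satisfies*
$$v_{\mathcal D}(y)\ \ge\ \frac{c}{1+\sum_{x\in\mathcal D}\exp\big(-e^{\Lambda(\rho(x,y)-\delta)}\big)} .$$

*(b) Whenever $x\in\mathbb X$ and $\mathcal D$ $h$-covers $B_\rho(x,\delta)$,*
$$v_{\mathcal D}(y)\ \le\ C\exp\big(-\log(1/h)\,e^{-\Lambda(\rho(x,y)+\delta)}\big).$$

*Proof.* See Appendix A.

Consider $T=\exp\exp(\tau\Lambda)$ samples in a bounded open set $U$. If they are evenly spread, the variance tends to zero wherever $\rho(y,U)<\tau$. However they are placed, it stays bounded below wherever $\rho(y,U)>\tau$. The set $U$ need not be convex and may surround $y$.

The metric has a simple explanation in one dimension. The sampled neurons fill the disc $|\theta|\le\Lambda$. A neuron that switches at $x$ has bias $-wx$, so the steepest slope available there is $\Lambda/\langle x\rangle$. This slope is the local rate at which extrapolation loses digits, and $dx/\langle x\rangle$ is hyperbolic length.

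### 5.2 Exploration Time

**Theorem 2 (Exploration time).** *Let $\kappa=\operatorname{arsinh}(\ell+r)-\operatorname{arsinh}\ell$.*

*(a) If $r>0$, then for every $\delta>0$ there is $\eta_0>0$ such that, for each fixed $\eta\in(0,\eta_0]$, with high probability*
$$\left|\frac{\log\log T}{\sqrt{2\log m}}-\kappa\right|\le\delta\qquad\text{for both }T=T_{\rm exit}\text{ and }T=T_{\rm cover}.$$
*The upper bound on $T$ holds for every $\eta>0$.*

*(b) If $r\le\frac14\sqrt{\eta/(d+1)}$, then with high probability $T_{\rm cover}$ is at most a constant independent of $m$.*

*Proof.* See Appendix A.

The constant $\kappa$ does not depend on the dimension, the action set, or $L$. On this scale, the first step out of the initial region costs as much as the entire exploration.

### 5.3 Infinite Width

**Theorem 3 (Stalling criterion).** *Let $m=\infty$ and $r>0$. Suppose that $P$ has a finite second moment and a density $p(|\theta|)$ with $p$ nonincreasing. Put*
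$$\mathcal I=\int_1^\infty\frac{\log^+\log^+(1/p(t))}{t^2}\,dt\in[0,\infty].$$

*(a) If $\mathcal I<\infty$, then $T_{\rm exit}=T_{\rm cover}=\infty$ for all sufficiently small $\eta$.*

*(b) If $\mathcal I=\infty$, then $T_{\rm cover}<\infty$ for every $\eta>0$.*

*Proof.* See Appendix A.

Gaussian initialization falls under (a), as does a density decaying like $\exp(-e^{t/\log^2t})$. Compactly supported densities fall under (b), as does one decaying like $\exp(-e^{t/\log t})$. The appendix also shows that (a) persists when further infinitely wide Gaussian tanh layers are added.

## 6 Consequences for Filter Design

Overestimating the process noise preserves safety, but by Theorem 2 it can change the exploration time from bounded to superpolynomial in the width. Two design choices avoid this obstruction.

The first is to bound the initial weights. If $|\theta|\le\lambda$ almost surely, Lemmas 4–6 give $v_{\mathcal D}\le Ch^{c}$ on $\mathbb X_L$ once $\mathbb X_\ell$ is $h$-covered. Hence $T_{\rm cover}$ is polynomial in $1/\eta$, uniformly in $m$.

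The second is to require certainty only along the nominal trajectory. This is the simplification used in the experiments of Frauenknecht et al. (2026). It gives up their formal guarantee, but it also removes the margin on which our lower bound rests.

## 7 Conclusion

A filter that stays inside its certain set explores only as fast as its model extrapolates. For Gaussian tanh features, that speed is set by the steepest neurons and is constant in hyperbolic distance.

Our results concern last-layer posteriors and infinite-width priors. They do not cover trained hidden layers or the sampling error of a small ensemble. The threshold $\eta_0$ is not optimized, and the constant $\kappa$ is identified only as $\eta\to0$. The asymptotics therefore make no quantitative claim about the narrow networks in the UPSi experiments.

## A Proofs

Write $\Sigma_\gamma=\{t:|\operatorname{Im}t|<\gamma\}$ for a complex strip. Lemmas 4–6 give the upper bounds, and Lemmas 7–10 give the lower bounds.

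**Lemma 4 (Covering).** *Let $M_2=(\int|w|^2dP_m)^{1/2}$. Every plausible $f$ is $M_2$-Lipschitz, and $|f|\le(\sigma+M_2)h$ on any set that $\mathcal D$ $h$-covers.*

*Proof.* The first claim follows from Cauchy–Schwarz. By (1), among any $h^{-2}$ or more data points there is one with $|f|\le\sigma h$. ∎

**Lemma 5 (Neurons along geodesics).** *Let $|\theta|\le\lambda$, $0<\gamma<\pi/2$, and $(\lambda+1)\tan\gamma\le\vartheta<\pi/2$. Along every geodesic, $\phi_\theta(x(t))$ is holomorphic on $\Sigma_\gamma$ and bounded there by $\max(2,\tan\vartheta)$.*

*Proof.* After moving the base point, we may take $t=i\tau$ with $|\tau|<\gamma$. Put $A=w\cdot x$ and $B=w\cdot\dot x$. The argument of tanh is $z=A\cos\tau+b+iB\sin\tau$. By (2) and Cauchy–Schwarz, $B^2\le|w|^2+A^2$.

If $|\operatorname{Re}z|>1$, then $|\tanh z|\le\coth1<2$. Otherwise $|A|\le(|b|+1)/\cos\tau$, so $|B|\le(\lambda+1)/\cos\tau$ and $|\operatorname{Im}z|\le\vartheta$. In that case $|\tanh z|\le\max(1,\tan\vartheta)$. ∎

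**Lemma 6 (Two-constants estimate).** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $F$ be holomorphic on $\Sigma_\gamma$ with $|F|\le M$, and let $|F|\le Me^{-N}$ on $[-\gamma,0]$, where $N\ge0$. Then, for $\operatorname{Re}t\ge0$ and $|\operatorname{Im}t|\le\gamma/2$,*
$$|F(t)|\le M\exp\big(-c_0Ne^{-\pi\operatorname{Re}t/(2\gamma)}\big).$$

*Proof.* Rescale to $\gamma=\pi/2$ and set
$$U(t)=\int_{-\pi/2}^0\log\Big|\coth\frac{t-\tau}2\Big|\,d\tau=\int_{-\pi/2}^0\operatorname{artanh}\frac{\cos\operatorname{Im}t}{\cosh(\operatorname{Re}t-\tau)}\,d\tau .$$
This function is bounded, continuous, and harmonic off the segment. It tends to zero at the boundary of the strip and at infinity. The maximum principle gives $\log|F/M|\le-NU/\sup U$. The second formula shows that $U(t)\ge ce^{-\operatorname{Re}t}$ in the stated region. ∎

**Conventions for Lemmas 7–10.** Fix $\varepsilon\in(0,\frac14]$ and a compact set $\mathbb X$. Put $K=2\operatorname{diam}_\rho\mathbb X+1$ and $\mathbb X^+=\{x:\rho(x,\mathbb X)\le K\}$. Constants $c,C$ depend only on $d,\varepsilon,\mathbb X$, and every scale $\lambda$ exceeds such a constant. To each scale we associate
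$$\gamma=\frac{\pi}{2(1-\varepsilon)^2\lambda},\qquad\tilde\lambda=(1-\varepsilon)^3\lambda,\qquad\text{so that}\quad\tilde\lambda\gamma=(1-\varepsilon)\frac\pi2 .$$
We assume that $P$ has density at least $e^{-Q(\lambda)}$ on $\{|\theta|\le\lambda\}$, where $Q\ge0$ is nondecreasing and
$$\int_1^\infty t^{-2}\log(t+Q(t))\,dt<\infty.\tag{3}$$

We may also assume that $d\ge3$ is odd. Otherwise, append one or two independent standard Gaussian coordinates to $w$. This preserves (3). Restricting to the original inputs preserves $\rho$ and does not increase network norms; for $m=\infty$, average the coefficient over the new coordinates.

A network has *reach* $\lambda$ if its coefficient vanishes for $|\theta|>\lambda$. Let $q$ be a real Schwartz function whose restriction to every geodesic extends holomorphically to $\Sigma_\gamma$. Writing $q(x(t))$ for these extensions, define
$$[q]_\lambda=\sup\ \langle x(\operatorname{Re}t)\rangle^{d+1}\,|q(x(t))|,$$
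where the supremum is over all geodesics and all $t\in\Sigma_\gamma$.

**Lemma 7 (Windows).** *For $y\in\mathbb X$ and $0<R\le K$, there is a function $W_R$ with $[W_R]_\lambda\le C$ such that, along every geodesic and for $t\in\Sigma_\gamma$,*
$$\big|W_R(x(t))-\mathbf 1_{\bar\rho<R}\big|\le C_1\exp\big(-c_1e^{\tilde\lambda|\bar\rho-R|}\big),\qquad\bar\rho=\rho(x(\operatorname{Re}t),y).\tag{4}$$
*The constants $C_1$ and $c_1\in(0,1]$ depend only on $\varepsilon$.*

*Proof.* Let $S$ be the primitive of a multiple of $e^{-\cosh z}$ with $S(-\infty)=0$ and $S(+\infty)=1$. For $|\operatorname{Im}z|\le(1-\varepsilon)\pi/2$ we have $\operatorname{Re}\cosh z\ge ce^{|\operatorname{Re}z|}$. Integrating along horizontal half-lines gives
$$|S(z)-\mathbf 1_{\operatorname{Re}z>0}|\le C\exp(-ce^{|\operatorname{Re}z|}).$$
Hence the even function $\chi(z)=S(\tilde\lambda(R+z))+S(\tilde\lambda(R-z))-1$ satisfies (4) on $\Sigma_\gamma$, with $|\operatorname{Re}z|$ in place of $\bar\rho$. Put $W_R=\chi(\rho(\cdot,y))$.

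Since $\chi$ is even, $\chi(z)=\tilde\chi(\cosh z)$ for a function $\tilde\chi$ holomorphic on
$$\cosh\Sigma_\gamma=\{X+iY:\ X>0,\ X^2/\cos^2\gamma-Y^2/\sin^2\gamma>1\}.$$
The function $\tilde\chi$ decays faster than any power. By Cauchy's estimates, so do its derivatives on $[1,\infty)$. Thus $W_R(x)=\tilde\chi(\langle x\rangle\langle y\rangle-x\cdot y)$ is a Schwartz function.

Along a geodesic, $\cosh\rho(x(t),y)=A\cosh(t-t_0)$ for some $A\ge1$ and real $t_0$. Multiplication by $A$ maps $\cosh\Sigma_\gamma$ into itself. The required extension is therefore $\chi(z)$, where $z\in\Sigma_\gamma$, $\operatorname{Re}z\ge0$, and $\cosh z=A\cosh(t-t_0)$.

Taking real parts shows that $\cosh(\operatorname{Re}z)/\cosh\bar\rho\in[\cos\gamma,1/\cos\gamma]$. Since $\cosh(a+b)\ge\cosh a\cosh b$ for $a,b\ge0$, this gives $|\operatorname{Re}z-\bar\rho|\le2\gamma\le\pi/\tilde\lambda$. Replacing $\operatorname{Re}z$ by $\bar\rho$ therefore only changes the constants in (4). Finally, (4) and $\langle x(\operatorname{Re}t)\rangle\le Ce^{\bar\rho}$ bound $[W_R]_\lambda$. ∎

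The next lemma is an almost lossless converse of Lemma 5.

**Lemma 8 (Representation by bounded neurons).** *If $[q]_\lambda<\infty$, then*
$$q=\int|\theta|^{-1}\phi_\theta\,\nu(d\theta)$$
*for a signed measure $\nu$ on $\{0<|\theta|\le(1-\varepsilon)\lambda\}$ with total variation at most $C\lambda^{d+1}[q]_\lambda$.*

*Proof.* Normalize $[q]_\lambda=1$. For a unit vector $u$, let $\mathcal R_u(\zeta)=\int_{u^\perp}q(\zeta u+\omega)\,d\omega$ and $G_u=\mathcal R_u^{(d-2)}$. For Schwartz functions in odd dimension, Radon inversion (Natterer, 1986, Ch. II) states that
$$q(x)=c_d\int_{|u|=1}G_u'(u\cdot x)\,du,\tag{5}$$
with a real constant $c_d$.

*Step 1: Analytic continuation.* Rescaling $\omega$ gives
$$\mathcal R_u(\sinh t)=\cosh^{d-1}t\int_{u^\perp}q(\omega\cosh t+u\sinh t)\,d\omega .$$
By (2), each curve in the integrand is a geodesic, and along it $\langle x(t)\rangle=\langle\omega\rangle\cosh t$. The right side is therefore holomorphic on $\Sigma_\gamma$ and bounded by $C\cosh^{-2}(\operatorname{Re}t)$.

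The map $\sinh$ is injective on $\Sigma_\gamma$, and its image contains $\{X+iY:|Y|<\langle X\rangle\sin\gamma\}$. On this region, $\mathcal R_u$ is holomorphic and bounded by $C\langle X\rangle^{-2}$. Cauchy's estimates on discs of radius $\varepsilon\gamma/16$ give
$$|G_u|+\gamma|G_u'|\le C\gamma^{2-d}\langle X\rangle^{-2}\qquad\text{for }|Y|\le(1-\varepsilon/2)\gamma\langle X\rangle .$$

*Step 2: Representation by poles.* Let $\psi$ be a smooth cutoff equal to one on $[-1+\varepsilon,1-\varepsilon]$ and supported in $[-1+\varepsilon/2,1-\varepsilon/2]$. Put $U_u=\psi\big(Y/(\gamma\langle X\rangle)\big)\operatorname{Re}G_u$. Since $\operatorname{Re}G_u$ is harmonic,
$$|\Delta U_u|\le C\gamma^{-d}\langle X\rangle^{-2},\qquad\operatorname{supp}\Delta U_u\subset\{(1-\varepsilon)\gamma\langle X\rangle\le|Y|\le\gamma\langle X\rangle\}.\tag{6}$$
Apply the Cauchy–Pompeiu formula to $\partial_XU_u-i\partial_YU_u$, which vanishes at infinity, and take real parts. For real $z$ this yields
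$$G_u'(z)=\frac1{2\pi}\iint\frac{z-X}{(z-X)^2+Y^2}\,\Delta U_u\,dX\,dY.\tag{7}$$

*Step 3: From poles to neurons.* The partial fraction expansion of tanh reads
$$\frac{\pi}{4|Y|}\tanh\frac{\pi z}{2|Y|}=\sum_{n\ge1\text{ odd}}\frac z{z^2+n^2Y^2}.$$
Let $\mu$ be the Möbius function. Möbius inversion, justified by absolute convergence of the double series, gives
$$\frac z{z^2+Y^2}=\sum_{k\ge1\text{ odd}}\frac{\pi\mu(k)}{4k|Y|}\tanh\frac{\pi z}{2k|Y|}.$$
Substituting this into (7) and (5) expresses $q$ through the neurons $\theta=\frac{\pi}{2k|Y|}(u,-X)$. On the support in (6), they satisfy $|\theta|\le(1-\varepsilon)\lambda/k$. Let $\nu$ be the resulting measure multiplied by $|\theta|$. Its total variation is at most
$$C\sum_k\frac{\lambda}{k^2}\ \sup_u\iint\frac{|\Delta U_u|}{|Y|}\,dX\,dY\le C\lambda^{d+1}.$$
Since $|\phi_\theta(x)|\le|\theta|\langle x\rangle$, this bound also justifies exchanging the sums and integrals. ∎

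We say that $P_m$ *resolves* $\lambda$ if $P_m(I)\ge P(I)/2$ for every dyadic cube $I\subset\{|\theta|\le\lambda\}$ of side at least $e^{-3K\lambda}$. It then resolves every smaller scale. The measure $P_\infty$ resolves all scales.

**Lemma 9 (Transfer to the sampled neurons).** *Suppose that $P_m$ resolves $\lambda$ and $[q]_\lambda<\infty$. Put $B=e^{C\lambda+Q(\lambda)}[q]_\lambda$. There is a network $f$ of reach $\lambda$ with*
$$\|f\|\le B,\qquad\sup_{\mathbb X^+}|f-q|\le B\exp(-e^{K\lambda}).$$

*Proof.* Partition parameter space into dyadic cells of a fixed size, so small that $|\theta-\theta'|\langle x\rangle\le\frac14$ within each cell for all $x\in\mathbb X^+$. Let $|\theta_0|\le(1-\varepsilon)\lambda$, and let $E$ be its cell. Then $E\subset\{|\theta|\le\lambda\}$. Put $n=\lceil e^{K\lambda}\rceil$.

For a polynomial $F$ of degree at most $n$, Markov's inequality gives $\sup_E|\nabla F|\le Cn^2\sup_E|F|$. Thus $|F|\ge\frac12\sup_E|F|$ on some dyadic subcube with side between $e^{-3K\lambda}$ and $2e^{-3K\lambda}$. Since $P_m$ resolves $\lambda$, we obtain
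$$|\nabla F(\theta_0)|\le e^{C\lambda+Q(\lambda)}\|F\mathbf 1_E\|_{L^2(P_m)}.$$
For each unit vector $u\in\mathbb R^{d+1}$, the functional $F\mapsto u\cdot\nabla F(\theta_0)$ therefore has a Riesz representer $\alpha_{\theta_0,u}\in L^2(P_m)$. It is supported in $E$ and has norm at most $e^{C\lambda+Q(\lambda)}$.

We have $|\tanh|\le1$ on $\Sigma_{\pi/4}$. For $x\in\mathbb X^+$, the degree-$n$ Taylor polynomial of $\theta\mapsto\phi_\theta(x)$ at $\theta_0$ thus has error at most $\sum_{k>n}\pi^{-k}\le e^{-n}$ on $E$. Consequently,
$$\Big|\int\alpha_{\theta_0,u}(\theta)\phi_\theta(x)\,dP_m-u\cdot\nabla_\theta\phi_{\theta_0}(x)\Big|\le e^{C\lambda+Q(\lambda)}e^{-n}.$$
Since $\phi_0=0$, Lemma 8 gives
$$q=\int\!\!\int_0^1\frac{\theta}{|\theta|}\cdot(\nabla_\theta\phi)_{\tau\theta}\,d\tau\,\nu(d\theta).$$
Integrating the representers $\alpha_{\tau\theta,\theta/|\theta|}$ against the same measure produces the coefficient of $f$. ∎

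A single application of Lemma 9 at scale $\Lambda$ loses a power of $m$. The next lemma avoids this loss by using steep neurons only to cancel errors that are already very small.

**Lemma 10 (Localized networks).** *For $0<\delta\le\frac12$ there are $\lambda_*,c_\delta>0$, independent of $m$, with the following property. If $P_m$ resolves some $\lambda\ge\lambda_*$, then each $y\in\mathbb X$ has a network $g$ with $\|g\|\le1$, $g(y)\ge c_\delta$, and*
$$|g(x)|\le C\exp\big(-c_1e^{\tilde\lambda(\rho(x,y)-\delta)}\big)\qquad\text{for all }x\in\mathbb X\text{ with }\rho(x,y)\ge\delta .$$

*Proof.* Write $\lambda=\lambda_J$, where $\lambda_j=8^j\lambda_0$ and $\lambda_0\in[\lambda_*,8\lambda_*)$. Let $\gamma_j$ and $\tilde\lambda_j$ be the associated quantities, and set
$$N_j=\big(\lambda_{j+1}+Q(\lambda_{j+1})\big)^2,\qquad\delta_j=\frac{2\log N_j}{\tilde\lambda_j}.$$
The sum $\sum_j\delta_j$ is at most a constant times the part of the integral (3) beyond $\lambda_*$. We take $\lambda_*$ so large that $3\sum_j\delta_j\le\delta/2$, and enlarge it below as needed. In particular, $N_0\le e^{\lambda_0}$.

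Define shrinking annuli by $R_0^-=\delta/2$, $R_0^+=K$, and $R_{j+1}^\pm=R_j^\pm\mp3\delta_j$. The signed depth of $x$ in the $j$th annulus is
$$D_j(x)=\min\{\rho(x,y)-R_j^-,\ R_j^+-\rho(x,y)\},$$
so that $D_{j+1}=D_j-3\delta_j$. We construct networks $g_j$ of reach $\lambda_j$ and norm at most one such that
$$|g_j|\le(2C_1+1)\exp\big(-c_1e^{\tilde\lambda_jD_j}\big)\qquad\text{on }\{D_j\ge0\}.\tag{8}$$

*Induction start.* Apply Lemma 9 at scale $\lambda_0$ to $\beta W_{R_0^-}$, where $\beta=e^{-C\sqrt{N_0}}$ and $C$ is large enough that $B\le\frac12$. The resulting network $g_0$ has norm at most $\frac12$. It satisfies (8) by (4), because $D_0\le K$. Its approximation error is at most $e^{-N_0}$, so $g_0(y)\ge\beta/2$ for large $\lambda_*$.

*Induction step.* Let $V=W_{R_{j+1}^+}-W_{R_{j+1}^-}$, with both windows at scale $\lambda_{j+1}$. We claim that
$$[g_jV]_{\lambda_{j+1}}\le Ce^{-cN_j}.\tag{9}$$
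We have $(\lambda_j+1)\tan(2\gamma_{j+1})\le\pi/4$. By Lemma 5, $g_j$ is holomorphic and bounded by $2$ on $\Sigma_{2\gamma_{j+1}}$ along every geodesic. Fix a geodesic and $t\in\Sigma_{\gamma_{j+1}}$, and put $\bar x=x(\operatorname{Re}t)$. There are two cases.

- Suppose $D_j(\bar x)\ge2\delta_j$. Since $2\gamma_{j+1}\le\delta_j$, the real segment of length $2\gamma_{j+1}$ ending at $\bar x$ has depth at least $\delta_j$. As $e^{\tilde\lambda_j\delta_j}=N_j^2$, (8) gives $|g_j|\le e^{-N_j}$ on this segment. Lemma 6 then gives $|g_j(x(t))|\le2e^{-c_0N_j}$. Both $|V(x(t))|$ and $\langle\bar x\rangle$ are bounded by $C$.
- Otherwise $\tau:=-D_{j+1}(\bar x)>\delta_j$, and $\langle\bar x\rangle\le Ce^\tau$. By (4),
$$\langle\bar x\rangle^{d+1}|V(x(t))|\le C\exp\big((d+1)\tau-c_1e^{\tilde\lambda_{j+1}\tau}\big)\le Ce^{-c_1N_j^2/2}.$$

This proves (9). Applying Lemma 9 to $g_jV$ gives a network $f_{j+1}$ of reach $\lambda_{j+1}$, with
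$$\|f_{j+1}\|\le B\le e^{C\sqrt{N_j}-cN_j}\le e^{-cN_j/2}.$$
Put $g_{j+1}=g_j-f_{j+1}$. On $\mathbb X^+$,
$$|g_{j+1}|\le|1-V|+\exp(-e^{K\lambda_{j+1}}).$$
Together with (4), this gives (8) for $j+1$ with the same constants.

Since $N_j\ge\max(N_0,\lambda_{j+1}^2)$, we have $\sum_je^{-cN_j/2}\le e^{-cN_0/4}\le\beta/4$ for large $\lambda_*$. Hence $\|g_j\|\le1$ and $g_j(y)\ge\beta/4$ throughout the induction.

Take $g=g_J$. The number $\beta$ is bounded below because $\lambda_0<8\lambda_*$. The choice of $K$ ensures that $D_J\ge\rho(\cdot,y)-\delta$ on $\mathbb X$, so (8) gives the claim. ∎

**Proof of Theorem 1.** We may assume $\delta\le1$.

(a) The Gaussian law satisfies (3). Put $\lambda=(1-\varepsilon)\Lambda$. The definition of resolving involves $e^{O(\Lambda)}$ cubes, each of probability at least $m^{-(1-\varepsilon)^2-o(1)}\ge m^{\varepsilon-1}$. By Chernoff's bound, $P_m$ resolves $\lambda$ except with probability at most $\exp(O(\Lambda)-m^\varepsilon/8)$.

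Apply Lemma 10 with $\delta/3$. Choose $\varepsilon$ so small that $(1-\varepsilon)^4(\tau-\delta/3)\ge\tau-2\delta/3$ for $\delta\le\tau\le K$. For large $m$,
$$g(x)^2\le C\exp\big(-e^{\Lambda(\rho(x,y)-\delta)}\big)\qquad\text{on }\mathbb X,$$
where for $\rho(x,y)\le\delta$ we use $|g|\le1$. By (1),
$$v_{\mathcal D}(y)\ge\frac{g(y)^2}{1+\sigma^{-2}\sum_{x\in\mathcal D}g(x)^2},\tag{10}$$
and the claim follows.

(b) With high probability, $\max_i|\theta_i|\le(1+\varepsilon)\Lambda$ and $M_2^2\le d+1$. Let $f$ be plausible, and restrict it to the geodesic that starts at $x$ and passes through $y$. By Lemma 5, the restriction is bounded by a constant on the strip of half-width $\pi/(2(1+3\varepsilon)\Lambda)$. By Lemma 4, it is $O(h)$ on $[-\delta,0]$. Lemma 6 gives
$$|f(y)|\le C\exp\big(-c_0\log(1/h)\,e^{-(1+3\varepsilon)\Lambda\rho(x,y)}\big).$$
Choose $\varepsilon$ with $3\varepsilon K<\delta$ and let $m$ be large. ∎

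**Lemma 11 (Distance to a cylinder).** *If $y=(s',a')$ with $|s'|\ge R$ and $a'\in\mathbb A$, then*
$$\rho(y,\mathbb X_R)=\operatorname{arsinh}|s'|-\operatorname{arsinh}R .$$

*Proof.* For $x=(s,a)$, Cauchy–Schwarz gives $\langle x\rangle\langle y\rangle\ge\langle s\rangle\langle s'\rangle+|a||a'|$. Hence
$$\cosh\rho(x,y)\ge\langle s\rangle\langle s'\rangle-|s||s'|=\cosh(\operatorname{arsinh}|s'|-\operatorname{arsinh}|s|).$$
Conversely, write $s'=u\sinh t_1$ with $|u|=1$ and $t_1\ge0$. The geodesic $(u\sinh t,\ a'\cosh t/\cosh t_1)$ passes through $y$ at $t_1$. It lies in $\mathbb X_R$ at $t=\operatorname{arsinh}R$, because $\mathbb A$ is convex and contains $0$. ∎

**Proof of Theorem 2.** (a) We may assume $\delta<\kappa$.

*Lower bound.* Suppose that an admissible sequence first leaves $\mathbb X_\ell$ at step $T$. By Definition 1, its first $T-1$ points make some $y=(s',a')$ with $|s'|>\ell+r$ certain. By Lemma 11, all these points are at distance at least $\kappa$ from $y$. Theorem 1(a), applied with $\delta/2$, gives
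$$\eta\ge\frac{c}{1+(T-1)\exp(-e^{\Lambda(\kappa-\delta/2)})}.$$
For $\eta\le\eta_0:=c/2$, it follows that $T_{\rm cover}\ge T_{\rm exit}-1\ge\exp(e^{\Lambda(\kappa-\delta/2)})$.

*Upper bound.* Suppose that all of $\mathbb X_R$ is admissible, as it is for $R=\ell$. Use $O(h^{-d-2})$ samples to $h$-cover it, where $h=\exp(-e^{\Lambda(\kappa+7\delta/8)})$.

Let $R'=\min(R+r+\delta/4,L)$. By Lemma 11 and the concavity of arsinh, each point of $\mathbb X_{R'}$ is within distance $\kappa+\delta/4$ of $\mathbb X_R$. Contracting slightly towards the origin shows that each point of $\mathbb X_R$ is within $\delta/4$ of the center of a ball $B_\rho(x,\delta')\subset\mathbb X_R$. Here $\delta'\in(0,\delta/4]$ can be chosen independently of $R\in[\ell,L]$. Theorem 1(b), applied with $\delta'$, gives
$$v_{\mathcal D}\le C\exp(-e^{\Lambda\delta/8})\le\eta\qquad\text{on }\mathbb X_{R'}$$
for large $m$.

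Now either $\mathbb C=\mathbb X_L$, or all of $\mathbb X_{R+\delta/4}$ is admissible and we repeat. There are at most $4L/\delta+1$ stages, so $T_{\rm cover}+1\le Ch^{-d-2}\le\exp(e^{\Lambda(\kappa+\delta)})$.

(b) Let $r_*=\frac14\sqrt{\eta/(d+1)}$, and work on the event $M_2^2\le d+1$. Fix $h$ with $(\sigma+\sqrt{d+1})h\le\sqrt\eta/2$. By Lemma 4, $h$-covering $\mathbb X_R$ makes $\mathbb X_{\min(R+2r_*,L)}$ certain. Since $r\le r_*$, each stage either finishes or increases the admissible radius by $r_*$. Neither the size nor the number of stages depends on $m$. ∎

**Proof of Theorem 3.** Put $Q=\log^+(1/p)$.

(a) If $\mathcal I<\infty$, then (3) holds. Fix $\mathcal D\subset\mathbb X_\ell$ and $y\in\mathbb X_L\setminus\mathbb X_{\ell+r}$. Apply Lemma 10 with $\delta=\min(\kappa,1)/2$, and let $\lambda\to\infty$ in (10). By Lemma 11 the sum tends to zero, so $v_{\mathcal D}(y)\ge c_\delta^2$. For $\eta<c_\delta^2$, no pair outside $\mathbb X_\ell$ ever becomes admissible.

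For additional layers, let $k_1(x,x')=\int\phi_\theta(x)\phi_\theta(x')\,dP$ and
$$k_{n+1}(x,x')=\mathbb E[\tanh Z_x\tanh Z_{x'}],$$
where $Z$ is a centered Gaussian process with covariance $1+k_n$. Put $a_n(x)=\mathbb E\tanh'(Z_x)\in(0,1]$. By Gaussian integration by parts, $\tanh Z_x-a_n(x)Z_x$ is orthogonal to every $Z_{x'}$. Hence $k_{n+1}(x,x')-a_n(x)a_n(x')k_n(x,x')$ is a positive semidefinite kernel. It follows that $a_1\cdots a_n\,g$ has norm at most one in the reproducing kernel Hilbert space of $k_{n+1}$. The continuous factor $a_1\cdots a_n$ is bounded below on $\mathbb X_L$, so the same argument applies.

(b) Choose $\delta\le1$ with $B_\rho(0,\delta)\subset\mathbb X_\ell$. Put $A=2e^{\pi/2}/c_0$ and
$$t_k=\inf\{t\ge1/\delta:\ P(|\theta|>t)\le e^{-2A^k}\},\qquad k\ge1.$$
Monotonicity of $p$ and the second moment bound give $P(|\theta|>t)\le Cp(t)R^{d+1}+CR^{-2}$ for every $R>0$. Optimizing over $R$ gives $P(|\theta|>t)\le Cp(t)^{2/(d+3)}$. For $t\ge1/\delta$, it follows that $\#\{k:t_k\le t\}\ge\log^+Q(t)/\log A-C$. Therefore
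$$\sum_k\frac1{t_k}=\int_0^\infty\frac{\#\{k:t_k\le t\}}{t^2}\,dt=\infty .$$

Let $F$ be the restriction of a plausible network to a geodesic starting at $0$. Let $F_k$ be the part contributed by $|\theta|\le t_k$. By Cauchy–Schwarz, $|F-F_k|\le e^{-A^k}$ on $\mathbb R$. By Lemma 5, $|F_k|\le2$ on $\Sigma_{1/(4t_k)}$.

Suppose that $|F|\le e^{-A^k}$ on $[-\delta,\tau]$, where $\tau\ge0$ and $k\ge2$. Lemma 6, applied to $F_k$, shows that on $[\tau,\tau+1/(4t_k)]$,
$$|F|\le2e^{-2A^{k-1}}+e^{-A^k}\le e^{-A^{k-1}}.\tag{11}$$

Choose $k_0\ge1$ with $e^{-2A^{k_0}}\le\eta$. Then choose $k_1$ with $\sum_{k_0<k\le k_1}1/(4t_k)\ge\operatorname{diam}_\rho\mathbb X_L$. By Lemma 4, finitely many samples from $\mathbb X_\ell$ force $|F|\le e^{-A^{k_1}}$ on $[-\delta,0]$, for all plausible networks and all such geodesics. Applying (11) for $k=k_1,\dots,k_0+1$ gives $v_{\mathcal D}\le\eta$ on $\mathbb X_L$. ∎

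## References

- S. M. Carroll and B. W. Dickinson. Construction of neural nets using the Radon transform. *IJCNN*, 1989.
- L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Foundations of Computational Mathematics* 19, 2019.
- A. Eisele, B. Frauenknecht, F. Solowjow, and S. Trimpe. Dyna-style safety augmented reinforcement learning: Staying safe in the face of uncertainty. arXiv:2604.25508, 2026.
- B. Frauenknecht, L. Kesper, D. Mayfrank, H. Hose, and S. Trimpe. Uncertainty-aware predictive safety filters for probabilistic neural network dynamics. arXiv:2604.26836, 2026.
- Y. Ito. Representation of functions by superpositions of a step or sigmoid function and their applications to neural network theory. *Neural Networks* 4, 1991.
- K. Jetter, J. Stöckler, and J. D. Ward. Error estimates for scattered data interpolation on spheres. *Mathematics of Computation* 68, 1999.
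- T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.
- P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.
- F. Natterer. *The Mathematics of Computerized Tomography*. Teubner and Wiley, 1986.
- M. Prajapat, J. Köhler, M. N. Zeilinger, and A. Krause. Safe and near-optimal control with online dynamics learning. arXiv:2509.16650, 2025.
- Y. Sui, A. Gotovos, J. Burdick, and A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.
- L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* 60, 2020.
- E. Vazquez and J. Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *Journal of Statistical Planning and Inference* 140, 2010.
- J. Wei, M. Zampetakis, and J. Sous. Extrapolation across phase transitions with polynomial and kernel regression: Error bounds and power-law scaling. arXiv:2611.38278, 2026.
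- Y. Yang, Z. Zheng, and S. E. Li. On the equilibrium between feasible zone and uncertain model in safe exploration. arXiv:2602.00636, 2026.
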